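\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Av}{{\bf A}}
\newcommand{\av}{{\bf a}}
\newcommand{\mv}{{\bf m}}
\newcommand{\uv}{{\bf u}}
\DeclareMathOperator{\E}{E}
\let\P\relax
\DeclareMathOperator{\P}{P}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A Convexity Proof of the Projection Bound for Clustering Gaussian Clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture of two Gaussians in $\R^p$ can be clustered by trying random 1-dimensional projections until one of them separates the components. Kushnir, Jalali and Saniee based this method on a lower bound for the probability that a random direction attains a prescribed separability $\gamma$. Their proof truncates a chi-square variable and invokes a concentration inequality. In this paper, we replace both steps by one application of Jensen's inequality. The proof takes a few lines and uses only the mean of the chi-square variable. It also gives a stronger bound, with no free parameter and no loss factor. For two arbitrary Gaussians with separability $c$ in $\R^p$, it follows that the expected number of projections is at most $(\ln p)^{1/2+o(1)}=o(\ln p)$ whenever $\gamma\le c\sqrt{\ln\ln p}$. The bounds for $k$ components and for low-rank covariances follow from the same inequality.
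\end{abstract}

\section{Introduction}

Suppose that $n$ unlabeled points in $\R^p$ are sampled from $w_1\Nc(\mv_1,\Sigma_1)+w_2\Nc(\mv_2,\Sigma_2)$, and that we wish to tell which component produced each point. Projecting the sample onto a line takes $O(np)$ operations. If the projected components are far apart relative to their standard deviations, a threshold on that line labels most points correctly. The cost of this approach therefore depends on how many random lines must be tried before a good one appears.

Random projections were brought to the learning of Gaussian mixture models (GMMs) by Dasgupta \cite{Dasgupta}. The question above was answered by Kushnir, Jalali and Saniee \cite{KJS}; a conference version is \cite{KJS19}, and we use the numbering of \cite{KJS}. Their main result, \cite[Theorem 2]{KJS}, bounds the success probability of a single direction from below in every dimension. It is the source of their $o(\ln p)$ bound on the number of projections. Boutin and Coupkova \cite{BC} later studied the spherical model through the law of large numbers and Slutsky's theorem. That argument identifies the limiting probability at a fixed separation level, but it gives no bound for finite $p$ or for a level that grows with $p$. Table~\ref{tab:related} compares the available approaches.

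\begin{table}[t]
\centering\footnotesize
\begin{tabular}{|p{17mm}|p{72mm}|p{56mm}|}
\hline
Reference & Tools & Outcome\\\hline
\cite{KJS} & Truncation at a level $\tau$, chi-square concentration, choice of $\tau$ in each application & The bound \eqref{eq:kjs}\\\hline
\cite{BC} & Law of large numbers, Slutsky's theorem & The limit $p\to\infty$ for fixed $\gamma/c$\\\hline
\cite{Pinelis} & Student's density, a digamma integral, a monotone l'Hospital rule & Monotone tail ratios for Student's family, from which \eqref{eq:main} can be deduced\\\hline
This paper & Jensen's inequality & The bound \eqref{eq:main}, hence \eqref{eq:kjs} for all $\tau$\\\hline
\end{tabular}
\caption{Approaches to the separation probability.}
\label{tab:related}
\end{table}

Our proof starts, like that of \cite{KJS}, by writing the success event as $\{A_1^2\ge W\}$, where $A_1$ is standard normal and $W$ is an independent scaled chi-square variable. The proof in \cite{KJS} then shows that $W$ rarely exceeds $(1+\tau)\E W$, and pays both for the slack $\tau$ and for the exceptional event. Our observation is that the fluctuations of $W$ need no control, because they can only help. The function $s\mapsto\P(A_1^2\ge s)$ is convex on $[0,\infty)$, and so
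\[
\P(A_1^2\ge W)\ \ge\ \P(A_1^2\ge \E W).
\]
The right side is already larger than the bound to be proved.

This use of convexity is classical, and we do not claim it as new. In communication theory it is the usual explanation of why fading raises error rates; see, for example, \cite{LKG}. For chi-square $W$ it says that Student's distribution has heavier tails than the normal distribution, a known fact of which Pinelis \cite{Pinelis} proves a much finer form. Our contribution is to show that this elementary inequality replaces every concentration estimate in the projection analysis of \cite{KJS}. This includes the low-rank case, where three such estimates were used and where the two sides of the separation condition are dependent. None of the cited results is used in our proofs.

Section~\ref{sec:background} fixes notation, and Section~\ref{sec:main} states the theorems and derives their corollaries. Sections~\ref{sec:general} and~\ref{sec:alg} comment on non-Gaussian mixtures and on running time. The two theorems are proved in the Appendix.

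\section{Background}
\label{sec:background}

Throughout, $p\ge2$, the means $\mv_1,\mv_2\in\R^p$ are distinct, and the covariance matrices $\Sigma_1,\Sigma_2$ are not both zero. The separability of the mixture in $\R^p$ is
\[
c\triangleq\frac{\|\mv_1-\mv_2\|}{\sqrt p\,(\sigma_1+\sigma_2)},
\qquad\text{where }\sigma_i\triangleq\sqrt{\lambda_{\max}(\Sigma_i)}.
\]
Projected along $\av\in\R^p$, component $i$ has mean $\mu_i=\langle\mv_i,\av\rangle$ and standard deviation $s_i=\sqrt{\av^T\Sigma_i\av}$. For $\gamma>0$, call $\av$ \emph{$\gamma$-separating} if
\begin{equation}\label{eq:sep}
|\langle\mv_1-\mv_2,\av\rangle|\ge\gamma\Big(\sqrt{\av^T\Sigma_1\av}+\sqrt{\av^T\Sigma_2\av}\Big).
\end{equation}
In that case some threshold between $\mu_1$ and $\mu_2$ is at distance at least $\gamma s_i$ from $\mu_i$ for both $i$. Its clustering error is at most
\[
Q(\gamma)\triangleq\int_\gamma^\infty\phi(v)\,dv,
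\qquad \phi(v)\triangleq\frac{{\rm e}^{-v^2/2}}{\sqrt{2\pi}}.
\]
A prescribed error $e<1/2$ thus corresponds to $\gamma=Q^{-1}(e)$.

Let $\Av=(A_1,\ldots,A_p)$ have independent $\Nc(0,1)$ entries, and let $q(\gamma)$ be the probability that $\Av$ is $\gamma$-separating. The number of independent draws up to the first success is geometric, with mean $d(\gamma)=1/q(\gamma)$. Our bounds are expressed through the decreasing function
\[
h(s)\triangleq\P(A_1^2>s)=\P(A_1^2\ge s)=2Q(\sqrt s),\qquad s\ge0.
\]

\section{Main Results}
\label{sec:main}

We begin with two spherical components, which is the setting of the main theorem. We then pass to $k$ components and to general covariance matrices.

\subsection{Two spherical Gaussians}

When $\Sigma_i=\sigma_i^2I_p$, the right side of \eqref{eq:sep} equals $\gamma(\sigma_1+\sigma_2)\|\av\|$. Hence $q(\gamma)$ is the probability in the next theorem.

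\begin{theorem}\label{thm:main}
Let $\mv_1\ne\mv_2$ be points of $\R^p$, let $\sigma_1,\sigma_2\ge0$ have positive sum, and let $\gamma>0$. Suppose that
\[
\alpha\triangleq\frac{\gamma^2(\sigma_1+\sigma_2)^2p}{\|\mv_1-\mv_2\|^2}=\frac{\gamma^2}{c^2}
\]
is less than $p$. Then, for every $\tau>0$,
\begin{align}
\P\Big(\Big|\Big\langle\mv_1-\mv_2,\frac{\Av}{\|\Av\|}\Big\rangle\Big|\ge\gamma(\sigma_1+\sigma_2)\Big)
&\ge h\Big(\alpha\,\frac{p-1}{p-\alpha}\Big)\label{eq:main}\\
&\ge h\Big(\alpha\,\frac{1-\frac1p}{1-\frac\alpha p}\,(1+\tau)\Big)\Big(1-{\rm e}^{-\frac{p-1}{2}(\tau-\ln(1+\tau))}\Big).\label{eq:kjs}
\end{align}
\end{theorem}

The bound \eqref{eq:kjs} is \cite[Theorem 2]{KJS}. The condition $\alpha<p$ is implicit there and cannot be dropped. For $\alpha=p$ the printed bound is undefined, and for $\alpha>p$ it is positive although the event is empty. We make the corresponding conditions explicit below as well.

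\begin{corollary}\label{cor:count}
For two spherical Gaussians with $\alpha=\gamma^2/c^2<p$,
\begin{equation}\label{eq:count}
d(\gamma)\le\frac1{2Q(x)},\qquad x\triangleq\sqrt{\alpha\,\frac{p-1}{p-\alpha}}.
\end{equation}
Consequently, as $p\to\infty$:
\begin{enumerate}
\item if $\gamma/c$ is fixed, then $\limsup d(\gamma)\le 1/(2Q(\gamma/c))$;
\item if $\gamma\le c\sqrt{\ln\ln p}$, then $d(\gamma)\le(\ln p)^{1/2+o(1)}=o(\ln p)$;
\item if $\gamma\le c\sqrt{\ln p}$, then $d(\gamma)\le p^{1/2+o(1)}=o(p)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Taking reciprocals in \eqref{eq:main} gives \eqref{eq:count}. For fixed $\gamma/c$ we have $x\to\gamma/c$, which proves the first item. Now let $\alpha\le L$, where $L=\ln\ln p$ or $L=\ln p$. Then $x^2\le L/(1-L/p)=(1+o(1))L$. Since $Q(x)\ge\int_x^{x+1}\phi(v)\,dv\ge\phi(x+1)$,
\[
d(\gamma)\le\sqrt{\pi/2}\;{\rm e}^{(x+1)^2/2}\le{\rm e}^{(1/2+o(1))L}.\qedhere
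\]
\end{proof}

This contains \cite[Corollaries 2--4]{KJS}. The last two of those are stated with an exponent $(1-\eta)/2$, $\eta>0$, in place of the square roots above. The second item covers the whole range announced in the abstract of \cite{KJS}. As an example, for $p=10^4$ and $\gamma/c=\sqrt{\ln\ln p}$, inequality \eqref{eq:count} gives $d(\gamma)\le7.35$, where \cite{KJS} reports $9.24$.

\subsection{Mixtures of $k$ Gaussians}

As in \cite{KJS}, a union bound handles more than two components.

\begin{corollary}\label{cor:k}
Take $k\ge2$ spherical Gaussians whose pairwise separabilities are at least $c_{\min}>0$. Suppose that $\alpha=\gamma^2/c_{\min}^2<p$, and define $x$ by \eqref{eq:count}. The probability that $\Av$ fails to be $\gamma$-separating for some pair is at most
\[
\binom k2\big(1-2Q(x)\big)\le\frac{k^2x}{\sqrt{2\pi}}.
\]
In particular, if $\gamma\le(1-\theta)\sqrt{2\pi}\,c_{\min}/k^2$ with $\theta\in(0,1)$, then on average at most $1/\theta$ draws are needed to find a direction that is $\gamma$-separating for all pairs.
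\end{corollary}
\begin{proof}
Since $x$ increases with $\alpha$, \eqref{eq:main} shows that each pair fails with probability at most $1-2Q(x)\le2x\phi(0)$. Summing over pairs gives the first claim. Under the last hypothesis $\alpha<1$, so $x\le\sqrt\alpha=\gamma/c_{\min}$, and the failure probability is at most $1-\theta$.
\end{proof}

The first claim implies \cite[Lemma 2]{KJS}, because $x^2\le1.1\,\alpha/(1-\alpha/p)$. The second implies the asymptotic statement \cite[Corollary 5]{KJS}, and holds in every dimension.

\subsection{Two Gaussians with arbitrary covariances}

Let $\Sigma\triangleq\Sigma_1+\Sigma_2$ have largest eigenvalue $\lambda_{\max}$ and rank $r$, and put
\[
b\triangleq\frac{2\gamma^2\lambda_{\max}}{\|\mv_1-\mv_2\|^2}.
\]

\begin{corollary}\label{cor:arbitrary}
For arbitrary $\Sigma_1$ and $\Sigma_2$, let $\alpha$ denote either $\gamma^2/c^2$ or $bp$, and suppose that $\alpha<p$. Then the right sides of \eqref{eq:main} and \eqref{eq:kjs} are lower bounds on $q(\gamma)$. Hence Corollary~\ref{cor:count} holds for arbitrary covariances, both as stated and with $\sqrt{bp}$ in place of $\gamma/c$.
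\end{corollary}
\begin{proof}
The sum $\sqrt{\av^T\Sigma_1\av}+\sqrt{\av^T\Sigma_2\av}$ is at most $(\sigma_1+\sigma_2)\|\av\|$. As noted in \cite{KJS}, it also satisfies
\begin{equation}\label{eq:cs}
\sqrt{\av^T\Sigma_1\av}+\sqrt{\av^T\Sigma_2\av}\le\sqrt{2\av^T\Sigma\av}\le\sqrt{2\lambda_{\max}}\,\|\av\|,
\end{equation}
by the Cauchy--Schwarz inequality. Apply Theorem~\ref{thm:main}, in the second case with $\sqrt{2\lambda_{\max}}$ in place of $\sigma_1+\sigma_2$. The proof of Corollary~\ref{cor:count} uses only the resulting bound on $q(\gamma)$.
\end{proof}

The choice $\alpha=bp$ gives \cite[Theorem 3 and Corollaries 6--7]{KJS}. The choice $\alpha=\gamma^2/c^2$ gives $d(\gamma)=o(\ln p)$ for any two Gaussians with $\gamma\le c\sqrt{\ln\ln p}$.

When $\Sigma$ has few large eigenvalues, the convexity argument yields a bound in which $p$ does not appear.

\begin{theorem}\label{thm:trace}
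Let $\rho\triangleq\tr(\Sigma)/\lambda_{\max}$, so that $\rho\le r$. If $b<1$, then
\[
q(\gamma)\ge h\Big(\frac{b\rho}{1-b}\Big).
\]
\end{theorem}

The only purpose of the last corollary is to confirm that this bound contains \cite[Theorem 4]{KJS}, for all values of the three parameters of that theorem.

\begin{corollary}\label{cor:rank}
Let $\tau,\tau_2>0$ and $\tau_1\in(0,1)$, and suppose that $\beta\triangleq br(1+\tau_2)/(1-\tau_1)<p$. Then
\[
q(\gamma)\ge h(y)(1-\epsilon_0)-\epsilon_1-\epsilon_2,
\qquad y\triangleq\beta\,\frac{1-\frac1p}{1-\frac\beta p}\,(1+\tau),
\]
where $\epsilon_0={\rm e}^{-\frac{p-1}2(\tau-\ln(1+\tau))}$, $\epsilon_1={\rm e}^{\frac p2(\tau_1+\ln(1-\tau_1))}$ and $\epsilon_2={\rm e}^{-\frac r2(\tau_2-\ln(1+\tau_2))}$.
\end{corollary}
\begin{proof}
We may assume that the claimed bound is positive. Then $\epsilon_0+\epsilon_1<1$ and $h(y)>\epsilon_2$.

We have $\epsilon_0\ge1-(p-1)\tau/2$ and $\epsilon_1\ge(1-\tau_1)^{p/2}\ge1-p\tau_1/2$. So $\epsilon_0+\epsilon_1<1$ forces $\tau>1/(p-1)$ or $\tau_1>1/p$. In either case $(1-1/p)(1+\tau)\ge1-\tau_1$, and therefore $y\ge br(1+\tau_2)$.

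Next, $h(y)=2\int_0^\infty\phi(\sqrt y+v)\,dv\le{\rm e}^{-y/2}$, while $\epsilon_2\ge{\rm e}^{-r\tau_2/2}$. So $h(y)>\epsilon_2$ forces $y<r\tau_2$.

The two bounds on $y$ give $b(1+\tau_2)<\tau_2$, that is, $(1-b)(1+\tau_2)>1$. Thus $b<1$ and $b\rho/(1-b)\le br(1+\tau_2)\le y$. Theorem~\ref{thm:trace} now gives $q(\gamma)\ge h(y)$.
\end{proof}

\section{Beyond Gaussian Distributions}
\label{sec:general}

Condition \eqref{eq:sep} involves only means and covariances. As observed in \cite{KJS}, bounds on $q(\gamma)$ and $d(\gamma)$ therefore apply to any components with finite second moments, and this is true of all the bounds above. Normality of the data was used only to convert separability $\gamma$ into the error $Q(\gamma)$. We make no claim about that conversion for other distributions.

\section{Algorithm}
\label{sec:alg}

The algorithm of \cite{KJS} repeatedly draws a direction, projects the sample, and fits a 1-dimensional mixture, stopping when the fitted error is below $e$. With a linear-time fit, one round costs $O(np)$. By Corollary~\ref{cor:arbitrary}, if $\gamma=Q^{-1}(e)\le c\sqrt{\ln\ln p}$, the expected work up to the first $\gamma$-separating direction is at most $np\,(\ln p)^{1/2+o(1)}$.

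Here, as in the theorems of \cite{KJS}, separation refers to the true parameters. Recognizing a separating direction from finitely many samples is a distinct, 1-dimensional estimation problem. It is treated in \cite{KJS} with the estimator of Hardt and Price \cite{HP}, and we do not revisit it.

\appendix[Proofs]

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
The law of $\Av$ is rotation invariant, so we may take $\mv_1-\mv_2$ along the first coordinate axis. The event in \eqref{eq:main} then reads $A_1^2\ge\frac\alpha p\|\Av\|^2$, or equivalently
\[
A_1^2\ge W,\qquad W\triangleq\frac{\alpha}{p-\alpha}\,(A_2^2+\cdots+A_p^2).
\]
The continuous function $h$ is convex on $[0,\infty)$, because $h'(s)=-{\rm e}^{-s/2}/\sqrt{2\pi s}$ is increasing for $s>0$. Since $W$ is nonnegative and independent of $A_1$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\P(A_1^2\ge W)=\E h(W)\ge h(\E W).
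\end{equation}
As $\E W=\alpha(p-1)/(p-\alpha)$, this is \eqref{eq:main}. Inequality \eqref{eq:kjs} holds because $h$ is decreasing and the last factor in \eqref{eq:kjs} is at most $1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:trace}}
\begin{proof}
Let $\uv\triangleq(\mv_1-\mv_2)/\|\mv_1-\mv_2\|$ and $B\triangleq\uv\uv^T-b\,\Sigma/\lambda_{\max}$. By the first inequality in \eqref{eq:cs}, $\Av$ is $\gamma$-separating whenever $\Av^TB\Av\ge0$.

Let $\nu_1\ge\cdots\ge\nu_p$ be the eigenvalues of $B$. We have $1-b\le\uv^TB\uv\le\nu_1\le1$. The quadratic form of $B$ is nonpositive on the hyperplane $\uv^\perp$, so $\nu_2\le0$. Hence
\[
\sum_{j\ge2}|\nu_j|=\nu_1-\tr B=\nu_1-1+b\rho\le b\rho.
\]
By rotation invariance we may work in an orthonormal eigenbasis of $B$. There the event $\Av^TB\Av\ge0$ reads $A_1^2\ge W$, with $W\triangleq\nu_1^{-1}\sum_{j\ge2}|\nu_j|A_j^2$. This $W$ is nonnegative and independent of $A_1$, and $\E W\le b\rho/(1-b)$. Applying \eqref{eq:jensen} completes the proof.
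\end{proof}

\end{document}
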